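\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Conjecture}[Theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}

\title{Computational Limits for Testing Correlation of Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two $m$-uniform hypergraphs on $n$ unlabelled nodes are either independent or correlated through a hidden permutation. For Gaussian weights with correlation $\rho$, Yuan and Shang located the statistical threshold at $\rho^2\asymp n^{1-m}\log n$, which falls quickly as $m$ grows. We prove that for every $m\ge3$ efficient algorithms miss this threshold by a power of $n$, assuming the $k$-part bipartite planted clique conjecture of Brennan and Bresler. If $\rho^2=o(n^{-m/2}/\log n)$, then no polynomial-time test has a nonvanishing advantage, and no polynomial-time algorithm matches a constant fraction of the nodes. For Erd\H{o}s-R\'enyi hypergraphs we obtain a polynomial gap once the number of hyperedges exceeds $n^2$ by a power of $n$. The proofs are reductions in total variation to the standard models, so they cover all efficient algorithms. The exponent $m/2$ is exact when the permutation is promised to lie in a known abelian group. Finally, an efficient hypergraph test at any polynomially small correlation would give such a test for bipartite graphs.
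\end{abstract}

\section{Introduction}

In graph matching one looks for the correspondence between the nodes of two similar networks. A more basic task is to decide whether the networks are related at all \cite{BCLSS19}. The statistical side of this task is well understood. For instance, two Gaussian-weighted graphs with correlation $\rho$ can be told from an independent pair when $\rho^2$ exceeds $4\log n/n$, and the constant is sharp \cite{WXY23}. The optimal test searches over all permutations, whereas the polynomial-time methods of \cite{MWXY24,DL22} need a correlation bounded away from zero. The difference is widely believed to be unavoidable, and the main evidence is the failure of low-degree polynomials \cite{DDL23}. For sparse principal components, submatrix detection and many other problems there is evidence of a stronger kind: a reduction from a planted clique problem, which applies to every efficient algorithm \cite{BR13,MW15,BB20}. We know of no published reduction of this kind for correlated random graphs or hypergraphs. The closest result is the hardness of robust graph isomorphism under Feige's hypothesis \cite{OWWZ14}, whose instances are gadget graphs and do not follow the correlated random models.

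For hypergraphs, whose hyperedges join $m$ nodes at a time, Yuan and Shang \cite{YS22} found the sharp statistical thresholds. With Gaussian weights the threshold is $\rho^2=2n\log n/\binom nm$, smaller than the one for graphs by a factor of order $n^{m-2}$. They concluded that the problem is easier for hypergraphs than for graphs. Their test also searches over all $n!$ permutations, which leaves open whether an efficient test can reach the threshold. We show that, under a standard planted clique conjecture, it cannot come within a power of $n$ of it.

Fix an integer $m\ge3$. Let $\cE$ be the family of $m$-subsets of $[n]=\{1,\dots,n\}$ and let $N=|\cE|=\binom nm$. A weighted $m$-uniform hypergraph is a vector $A=(A_e)_{e\in\cE}$. The group $P_n$ of permutations of $[n]$ acts on $\cE$ by $\pi(e)=\{\pi(u):u\in e\}$. We observe two hypergraphs $A_1,A_2$, each with i.i.d.\ entries of a common law, and test
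\begin{equation}\label{hyp}
\begin{aligned}
&H_0:\ A_1\text{ and }A_2\text{ are independent};\\
&H_1:\ \text{given }\pi\sim \mathrm{Unif}(P_n),\text{ the pairs }(A_{1,e},A_{2,\pi(e)}),\ e\in\cE,\text{ are i.i.d.\ and correlated}.
\end{aligned}
\end{equation}
We treat both models of \cite{YS22}.
\begin{itemize}
\item[(I)] \textbf{Gaussian-Wigner hypergraph.} Under $H_1$ each pair is standard bivariate normal with correlation $\rho$.
\item[(II)] \textbf{Erd\H{o}s-R\'enyi hypergraph.} Under $H_1$ a parent hyperedge is present with probability $p$, and each of the two hypergraphs retains it independently with probability $s$. The entries are $\mathrm{Bern}(ps)$ and the correlation is $\rho=s(1-p)/(1-ps)$.
\end{itemize}

An algorithm is \emph{efficient} if it is randomized and runs in time $n^{O(1)}$. It may depend on the parameters of the problem. As usual for reductions to Gaussian models, operations on real numbers and Gaussian samples have unit cost; see \cite{MW15} for a treatment of discretization. The \emph{advantage} of a test is the absolute difference between its rejection probabilities under the two hypotheses. We call \eqref{hyp} \emph{intractable} if both of the following hold.
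\begin{itemize}
\item[(a)] Every efficient test has advantage $o(1)$.
\item[(b)] For every constant $\alpha>0$ and every efficient estimator $\hat\pi(A_1,A_2)$, the probability under $H_1$ that $\hat\pi$ agrees with $\pi$ on at least $\alpha n$ nodes is $o(1)$.
\end{itemize}

Our hardness assumption concerns bipartite graphs. Let $\Lambda=\{0,1,\dots,q-1\}$. In the problem $\mathrm{BPC}(k,q,K,R)$ one observes a sign matrix $X$ with rows $t\in[R]$ and columns $(i,y)\in[k]\times\Lambda$. In the null case the entries are independent uniform signs. In the planted case one also draws a uniform $K$-subset $S\subset[R]$ and a uniform $x\in\Lambda^k$, and resets $X_{t,(i,x_i)}=1$ for all $t\in S$ and $i\in[k]$. This plants a $K\times k$ biclique with one column in each of $k$ known parts.

\begin{Conjecture}[$k$-part bipartite planted clique, {\cite[Conjecture 2.3]{BB20}}]\label{conj}
Suppose that $kq$ and $R$ lie between two positive powers of $n$. If $k=o(\sqrt{kq})$ and $K=o(\sqrt R)$, then every efficient test for $\mathrm{BPC}(k,q,K,R)$ has advantage $o(1)$.
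\end{Conjecture}

This is one of the assumptions on which the reductions of \cite{BB20} rest, and it is shown there to follow from the $k$-partite hypergraphic planted clique conjecture.

Under Conjecture \ref{conj}, model (I) is intractable for $\rho^2=o(n^{-m/2}/\log n)$ (Theorem \ref{thm:G}). Model (II) is intractable for $\rho^2N\le n^{-\epsilon}\sqrt M$, where $M$ is the expected number of hyperedges, provided $p$ is not too small (Theorem \ref{thm:ER}). In both models the statistical threshold is at $\rho^2N=n^{1+o(1)}$.

The difficulty is to produce a noisy relabelled copy of a random hypergraph without knowing the relabelling. We arrange the nodes in cycles, and let the unknown label $x_i$ of a planted column say how far certain cycles are rotated. We sample $A_1$ ourselves. We then superpose \emph{all} its rotations, with Gaussian weights computed from $X$. The weight of the planted rotation has a positive mean. The fluctuations of the weights produce Gaussian noise whose covariance depends on $A_1$ but not on $x$, so it can be completed to white noise. A hyperedge sees about $q^m$ rotations and the conjecture allows $q\approx\sqrt n$, which explains the scale $\rho^2\approx n^{-m/2}$.

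Three ingredients have earlier sources. Encoding the variables of a hard problem as local symmetries of a graph goes back to Cai, F\"urer and Immerman \cite{CFI92} and underlies \cite{OWWZ14}. Applying a linear map to a planted Gaussian vector and then whitening the noise is the principle of the Bernoulli rotations of \cite{BB20}. Central limit theorems for sums of rank-one tensors are studied in \cite{Mik20,DK26}; we need only a crude version and prove it.

The reduction from Conjecture \ref{conj} does not cover the whole range in which hardness is expected. The exponent $m/2$ is the true one for permutations from a known abelian group, which is what our reduction produces (Proposition \ref{prop:abelian}). For larger $\rho$ we prove a comparison with graphs: an efficient test for model (I) at $\rho=n^{-\epsilon}$, for any $m$ and $\epsilon>0$, yields an efficient test for correlated bipartite graphs at polynomially small correlation (Theorem \ref{thm:bip}). We obtain no gap for $m=2$, nor for model (II) with $m=3$ and fixed $p$.

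Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms and $I[E]$ for the indicator of $E$. Two laws are \emph{$\delta$-close} if their total variation distance is at most $\delta$.

Section \ref{sec:G} builds the reduction and applies it to the Gaussian-Wigner model. Section \ref{sec:ER} treats the Erd\H{o}s-R\'enyi model. Section \ref{sec:L} collects the general probabilistic tools.

\section{Gaussian-Wigner Hypergraph}\label{sec:G}

For Gaussian weights, problem \eqref{hyp} reads
\begin{equation}\label{hypG}
\begin{aligned}
&H_0:\ A_{2,e}=Z_e,\quad e\in\cE;\\
&H_1:\ A_{2,\pi(e)}=\rho A_{1,e}+\sqrt{1-\rho^2}\,Z_e,\quad e\in\cE,
\end{aligned}
\end{equation}
where $A_1,Z\sim\cN(0,\Id)$ and $\pi\sim\mathrm{Unif}(P_n)$ are independent.

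\begin{Theorem}[Gaussian-Wigner hypergraph]\label{thm:G}
Fix $m\ge3$ and assume Conjecture \ref{conj}. Problem \eqref{hypG} is intractable whenever
\begin{equation}\label{condG}
\rho^2=o\left(\frac{1}{n^{m/2}\log n}\right).
\end{equation}
\end{Theorem}

By \cite[Theorem 2.1]{YS22}, exhaustive search has advantage $1-o(1)$ once $\rho^2\ge 2n\log n/N$. So the range of $\rho^2$ in which the problem is solvable but intractable spans a factor $n^{m/2-1-o(1)}$. For $m=3$ it runs from $n^{-2}$ to $n^{-3/2}$, up to logarithms.

The proof uses three propositions. Proposition \ref{prop:array} turns a bipartite graph into a Gaussian array. Proposition \ref{prop:rot} uses the array to apply an unknown rotation to a known vector. Proposition \ref{prop:crit} deduces intractability. All three are used again in Section \ref{sec:ER}.

From now on $R=n^{4m}$ and $\mu=K/\sqrt{2R}$. We call $(k,q,K)$ \emph{admissible} if
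\[
k\ge n^{c}\text{ for some }c>0,\qquad k=o(q),\qquad 3kq\le n,\qquad \frac1{\log n}\le\mu=o(1).
\]
Conjecture \ref{conj} applies to all admissible parameters. Let
\[
\cI=\{(J,z):\ J\subset[k],\ 1\le|J|\le m,\ z\in\Lambda^J\},
\]
so that $D:=|\cI|\le(kq)^m\le n^m$. For $x\in\Lambda^k$ let $x_J$ be its restriction to $J$, and define $b_x\in\RR^{\cI}$ by $b_x(J,z)=I[z=x_J]$.

\begin{Proposition}\label{prop:array}
For admissible parameters there is an efficient map from an instance $X$ of $\mathrm{BPC}(k,q,K,R)$ to a vector $Y\in\RR^{\cI}$ with the following properties. In the null case, the law of $Y$ is $Cn^{-m/2}$-close to $\cN(0,\Id)$. In the planted case, its law given $(S,x)$ is $Cn^{-m/2}$-close to $\cN(\mu b_x,\Id)$.
\end{Proposition}

\begin{proof}
For each row $t$ define $\varphi_t\in\RR^{\cI}$ by $\varphi_t(J,z)=\prod_{i\in J}X_{t,(i,z_i)}$. With an independent $G\sim\cN(0,\Id)$, put
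\[
Y=\frac1{\sqrt2}\left(\frac1{\sqrt R}\sum_{t=1}^R\varphi_t+G\right).
\]
In the null case the coordinates of $\varphi_t$ are distinct nonconstant multilinear monomials in independent signs. So the $\varphi_t$ are i.i.d.\ with mean zero, covariance $\Id$ and norm $\sqrt D$. Lemma \ref{lem:clt} bounds the distance to $\cN(0,\Id)$ by $2D^{3/2}/\sqrt R\le2n^{-m/2}$.

In the planted case, fix $(S,x)$. The rows are independent, and $\E\varphi_t=b_x$ for $t\in S$. Let $\varphi_t'=\varphi_t$ for $t\notin S$, and let $\varphi'_t$ be computed from a fresh null row for $t\in S$. Then
\[
Y=\mu b_x+\frac1{\sqrt2}\left(\frac1{\sqrt R}\sum_{t=1}^R\varphi'_t+G+\Delta\right),\qquad
\Delta=\frac1{\sqrt R}\sum_{t\in S}(\varphi_t-b_x-\varphi_t').
\]
The summands of $\Delta$ are independent and centered, and $K\le\sqrt R$. Hence $\E\|\Delta\|^2\le2KD/R\le2n^{-m}$. The laws $\cN(v,\Id)$ and $\cN(v',\Id)$ are $\|v-v'\|$-close. Conditioning on everything except $G$, we see that deleting $\Delta$ changes the law of $Y$ by at most $\E\|\Delta\|$. The null case now applies to the $\varphi_t'$.
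\end{proof}

We next describe the permutations that the reduction will hide. Choose $d\equiv n\pmod{m!}$ with $n/(2q)-m!<d\le n/(2q)$. Write $(n-d)/m!$ as a sum of $d$ integers $l_j$ that differ by at most one, and let $q_j=1+m!\,l_j$. Then $\sum_jq_j=n$ and $|q_j-n/d|\le m!$. Since $q\to\infty$ and $n/q\ge 3k\to\infty$, we have
\[
q\le q_j\le3q,\qquad \gcd(q_j,m!)=1,\qquad d\ge k.
\]
Split $[n]$ into $d$ \emph{cells} of sizes $q_1,\dots,q_d$, and identify the $j$th cell with $\mathbb{Z}_{q_j}$. The abelian group $\Gamma=\prod_j\mathbb{Z}_{q_j}$ acts on $[n]$ by rotating each cell, so it is a subgroup of $P_n$. Distribute the cells as evenly as possible among $k$ classes, and let $V_i$ be the set of nodes in class $i$. A class has between $1$ and $2d/k$ cells, so $1\le|V_i|\le3n/k$. For $x\in\Lambda^k$, let $\sigma_x\in\Gamma$ rotate every cell of $V_i$ by $x_i$ steps, for each $i$.

Let $\cE_J$ consist of the $e\in\cE$ that meet $V_i$ exactly for $i\in J$. The sets $\cE_J$ with $1\le |J|\le m$ partition $\cE$, and each is a union of $\Gamma$-orbits. On $\cE_J$ the action of $\sigma_x$ depends only on $z=x_J$, and we denote it by $\sigma_z$.

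For an orbit $O\subset\cE$, let $\Gamma_O$ be the product of the groups $\mathbb{Z}_{q_j}$ over the cells met by the members of $O$. This group acts transitively on $O$. It also acts freely. Indeed, if a subgroup of $\mathbb{Z}_{q_j}$ preserves a set of size $l\in[m]$, then its order divides both $l$ and $q_j$, so it is trivial. We record the bounds
\begin{equation}\label{sizes}
|O|=|\Gamma_O|\le(3q)^m,\qquad |\cE_J|\le(3mn/k)^m.
\end{equation}
Fix $e_O\in O$. For $a\in\RR^{\cE}$ and a character $\chi$ of $\Gamma_O$, let
\[
\hat a_O(\chi)=\sum_{g\in\Gamma_O}a_{g(e_O)}\chi(g).
\]
There are $N$ pairs $(O,\chi)$ in total. Finally, define the matrix
\[
T_J(a)=\big(a_{\sigma_z^{-1}(e)}\big)_{e\in\cE_J,\ z\in\Lambda^J}.
\]
Let $T(a)$ be the $\cE\times\cI$ block-diagonal matrix with blocks $T_J(a)$. For $\cF\subset\cE$, let $T(a,\cF)$ consist of its rows indexed by $\cF$.

\begin{Proposition}\label{prop:rot}
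Let $a\in\RR^{\cE}$ and $\cF\subset\cE$.
\begin{itemize}
\item[(i)] A row of $T(a)$ indexed by a member of $O$ has squared norm at most $\sum_{e\in O}a_e^2$. Moreover,
\[
\|T_J(a)\|^2\le\sum_{O\subset\cE_J}\max_\chi|\hat a_O(\chi)|^2.
\]
\item[(ii)] If $\|T(a,\cF)\|\le\mu$, then from $(a,\cF,Y)$ one can efficiently generate $W\in\RR^{\cF}$ such that, for every $x\in\Lambda^k$,
\begin{align*}
Y\sim\cN(0,\Id)&\ \Longrightarrow\ W\sim\cN(0,\Id),\\
Y\sim\cN(\mu b_x,\Id)&\ \Longrightarrow\ W\sim\cN\big((a_{\sigma_x^{-1}(e)})_{e\in\cF},\Id\big).
\end{align*}
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Let $O\subset\cE_J$. Every class $i\in J$ contributes at least one factor to $\Gamma_O$, and every factor has order at least $q$. So distinct $z\in\Lambda^J$ act on $O$ as distinct elements of $\Gamma_O$. The rows of $T_J(a)$ indexed by $O$ therefore form a matrix $T_O$ that arises by deleting columns from
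\[
\big(a_{(g-g')(e_O)}\big)_{g,g'\in\Gamma_O}.
\]
Each row of this convolution matrix lists the numbers $(a_e)_{e\in O}$ once, and its singular values are the numbers $|\hat a_O(\chi)|$. Both claims follow, since $T_J(a)^\top T_J(a)=\sum_{O\subset\cE_J}T_O^\top T_O$.

(ii) Write $T=T(a,\cF)$. The matrix $\Id-\mu^{-2}TT^\top$ is positive semidefinite. Draw an independent centered Gaussian vector $G'$ with this covariance, and put
\[
W=\mu^{-1}TY+G'.
\]
In both cases $W$ is Gaussian with covariance $\Id$. Its mean is $0$ in the first case and $Tb_x$ in the second. For $e\in\cF\cap\cE_J$, the vector $b_x$ selects the column $z=x_J$, so $(Tb_x)_e=a_{\sigma_x^{-1}(e)}$.
\end{proof}

\begin{Proposition}\label{prop:crit}
Assume Conjecture \ref{conj} and let $(k,q,K)$ be admissible. Suppose that an efficient map turns $Y\in\RR^\cI$ into a pair of hypergraphs $(A,B)$ with these properties.
\begin{itemize}
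\item[(i)] If $Y\sim\cN(0,\Id)$, the law of $(A,B)$ is $o(1)$-close to that of $(A_1,A_2)$ under $H_0$.
\item[(ii)] If $Y\sim\cN(\mu b_x,\Id)$, the law of $(A,B)$ is $o(1)$-close, uniformly in $x$, to that of $(A_1,A_2)$ under $H_1$ given $\pi=\sigma_x$.
\end{itemize}
Then problem \eqref{hyp} is intractable.
\end{Proposition}

\begin{proof}
By Proposition \ref{prop:array} and the conjecture, every efficient test between $Y\sim\cN(0,\Id)$ and $Y\sim\cN(\mu b_x,\Id)$, with $x$ uniform, has advantage $o(1)$. Given $Y$, generate $(A,B)$ and an independent $\tau\sim\mathrm{Unif}(P_n)$. Set $A_1=A$ and $A_{2,\tau(e)}=B_e$. In case (i), $(A_1,A_2)$ is $o(1)$-close in law to a sample from $H_0$. In case (ii), $(A_1,A_2,\tau\sigma_x)$ is $o(1)$-close in law to $(A_1,A_2,\pi)$ under $H_1$. This proves part (a) of intractability.

For part (b), suppose that along a subsequence an efficient $\hat\pi$ is correct on $\alpha n$ nodes with probability at least a constant $\beta>0$. We construct a test for $Y$. Run $\hat\pi$ on $(A_1,A_2)$, and pick independent uniform nodes $u_i\in V_i$. If $\tau^{-1}\hat\pi(u_i)$ is the rotation of $u_i$ by $y\in\Lambda$ steps within its cell, set $\hat x_i=y$. Otherwise set $\hat x_i=0$. Reject if
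\[
\sum_{|J|=2}Y(J,\hat x_J)>\lambda,\qquad\text{where }\lambda=\sqrt{2k^3\log q}.
\]

Let $Y^0=Y$ in case (i) and $Y^0=Y-\mu b_x$ in case (ii). For fixed $z\in\Lambda^k$, the sum $\sum_{|J|=2}Y^0(J,z_J)$ is centered normal with variance at most $k^2/2$. With probability at least $1-2q^{-k}$, all $q^k$ such sums lie in $[-\lambda,\lambda]$. In case (i) the test therefore rejects with probability $o(1)$.

In case (ii), $\hat x_i=x_i$ whenever $\hat\pi(u_i)=\tau\sigma_x(u_i)$. Suppose that $\hat\pi$ agrees with $\tau\sigma_x$ on $\alpha n$ nodes. As $|V_i|\le3n/k$, the expected number of $u_i$ among these nodes is at least $\alpha k/3$. By Chebyshev's inequality there are at least $\alpha k/6$ of them with probability $1-o(1)$. The mean $\mu b_x$ then contributes at least $c\alpha^2\mu k^2$ to the statistic. This exceeds $2\lambda$, because $k\ge n^c$ and $\mu\ge1/\log n$. So the test has advantage at least $\beta-o(1)$ along the subsequence, a contradiction.
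\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:G}]
By \eqref{condG} we can choose $w\to\infty$ with $w\le\log n$ and
\begin{equation}\label{slow}
w^{m+2}\rho^2n^{m/2}\log n\to0.
\end{equation}
Take $q=\lfloor\sqrt n\rfloor$, $k=\lfloor\sqrt n/w\rfloor$ and $K=\lceil\sqrt{2R}/w\rceil$. These parameters are admissible, and $\mu\ge1/w$.

Sample $A\sim\cN(0,\Id)$ in $\RR^\cE$ independently of $Y$, and let $a=\rho A/\sqrt{1-\rho^2}$. The real and imaginary parts of $\hat A_O(\chi)$ are centered normal with variance at most $|O|$. By a union bound over the $N$ pairs $(O,\chi)$, with probability at least $1-4n^{-m}$ we have $|\hat A_O(\chi)|^2\le8m|O|\log n$ for all of them. On this event Proposition \ref{prop:rot}(i), \eqref{sizes} and \eqref{slow} give
\[
\|T(a)\|^2=\max_J\|T_J(a)\|^2\le C\rho^2\log n\cdot\max_J|\cE_J|\le C\rho^2w^mn^{m/2}\log n\le\mu^2.
\]

Generate $W$ by Proposition \ref{prop:rot}(ii) with $\cF=\cE$, and set $B=\sqrt{1-\rho^2}\,W$. If the norm condition fails, set $B=0$. Failure depends only on $A$ and has probability $o(1)$, so it contributes $o(1)$ to the distances below.

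If $Y\sim\cN(\mu b_x,\Id)$, then given $A$ the variables $B_{\sigma_x(e)}$ are independent with laws $\cN(\rho A_e,1-\rho^2)$. This is $H_1$ with $\pi=\sigma_x$.

If $Y\sim\cN(0,\Id)$, then given $A$ we have $B\sim\cN(0,(1-\rho^2)\Id)$. The Kullback-Leibler divergence of this law from $\cN(0,\Id)$ is
\[
\frac N2\left(-\rho^2-\log(1-\rho^2)\right)\le N\rho^4=o(1).
\]
By Pinsker's inequality, $(A,B)$ is $o(1)$-close in law to a sample from $H_0$. Proposition \ref{prop:crit} now gives the theorem.
\end{proof}

Until the final relabelling, the hidden permutation lies in an abelian group known to the reduction. With such a promise the computational threshold is $\rho^2=n^{-m/2}$, up to one logarithm. A reduction that reaches beyond $n^{-m/2}$ must therefore hide the permutation in a different way.

\begin{Proposition}\label{prop:abelian}
Consider \eqref{hypG} with $\pi$ uniform on an abelian subgroup of $P_n$ that is known to the test.
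\begin{itemize}
\item[(i)] If $\rho^2n^{m/2}\to\infty$, then for every such subgroup some efficient test has advantage $1-o(1)$.
\item[(ii)] If Conjecture \ref{conj} and \eqref{condG} hold, then for some such subgroup every efficient test has advantage $o(1)$.
\end{itemize}
\end{Proposition}

\begin{proof}
For (ii), repeat the proof of Theorem \ref{thm:G}, drawing $\tau$ uniformly from $\Gamma$ in Proposition \ref{prop:crit}.

For (i), the subgroup acts on $\RR^\cE$ by commuting orthogonal matrices. Simultaneous diagonalization splits $\RR^\cE$ into orthogonal invariant subspaces of dimensions $d_j\in\{1,2\}$. Let $\Pi_j$ be the corresponding projections and put
\[
U=\sum_j\big(\|\Pi_jA_1\|^2-d_j\big)\big(\|\Pi_jA_2\|^2-d_j\big).
\]
Under $H_0$, and under $H_1$ given $\pi$, the summands are independent with bounded variances. Under $H_0$ they are centered. Under $H_1$, $\pi$ acts on each subspace as an isometry. So the two norms are distributed as the norms of $\rho$-correlated standard Gaussian vectors in $\RR^{d_j}$, and the $j$th summand has mean $2d_j\rho^2$. Thus $U$ has variance $O(N)$ and mean $0$ or $2\rho^2N$. Since $\rho^4N\to\infty$, Chebyshev's inequality shows that the test $I[U>\rho^2N]$ succeeds.
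\end{proof}

For larger correlations we compare with graphs directly. In the \emph{correlated bipartite graph problem} with correlation $\gamma$, one observes two $n\times R$ matrices $X,X'$, each with i.i.d.\ standard normal entries. Under the null they are independent. Under the alternative there are independent uniform permutations $\pi$ of $[n]$ and $\pi'$ of $[R]$ given which the pairs $(X_{u,t},X'_{\pi(u),\pi'(t)})$ are i.i.d.\ bivariate normal with correlation $\gamma$. The next result uses no conjecture.

\begin{Theorem}\label{thm:bip}
Let $R=n^{4m}$ and $\gamma\in[0,1]$. An efficient map sends the correlated bipartite graph problem to problem \eqref{hypG} with $\rho=\gamma^m/2$ and the same $\pi$. Its error in total variation is $O(n^{-m/2})$ under each hypothesis.
\end{Theorem}

\begin{proof}
With independent standard normal variables $G_e,G'_e$, put
\[
A_{1,e}=\frac1{\sqrt2}\left(\frac1{\sqrt R}\sum_{t=1}^R\prod_{u\in e}X_{u,t}+G_e\right),\qquad
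A_{2,e}=\frac1{\sqrt2}\left(\frac1{\sqrt R}\sum_{t=1}^R\prod_{u\in e}X'_{u,t}+G'_e\right).
\]
Condition on $(\pi,\pi')$ and reorder the second sum by $\pi'$. Then $\sqrt2\,(A_{1,e},A_{2,\pi(e)})_{e\in\cE}$ equals $R^{-1/2}\sum_t\xi_t$ plus an independent standard Gaussian vector, where
\[
\xi_t=\Big(\prod_{u\in e}X_{u,t},\ \prod_{u\in e}X'_{\pi(u),\pi'(t)}\Big)_{e\in\cE}\in\RR^{2N}.
\]
The $\xi_t$ are i.i.d.\ and centered, and their coordinates have variance one. The two coordinates with the same $e$ have covariance $\gamma^m$, and all other covariances vanish. Each coordinate has fourth moment $3^m$, so $\E\|\xi_t\|^3\le(4N^23^m)^{3/4}$. Lemma \ref{lem:clt} gives the claim under the alternative. The null is the case $\gamma=0$.
\end{proof}

An efficient test for \eqref{hypG} at $\rho=n^{-\epsilon}$ would thus detect the polynomially small correlation $\gamma=2^{1/m}n^{-\epsilon/m}$ between bipartite graphs. If no such test for bipartite graphs exists, the computational threshold for \eqref{hypG} is $\rho=n^{-o(1)}$ for every $m$, because constant correlation is easy. To see the latter, try all images of $m-2$ fixed nodes. For the right choice, the hyperedges through these nodes and through their images form two correlated Wigner matrices. For constant $\rho$, the algorithm of \cite{DL22} matches such matrices exactly in polynomial time with probability $1-o(1)$. So we obtain a list of polynomially many permutations that contains $\pi$. Reject if some $\sigma$ in the list has $\sum_eA_{1,e}A_{2,\sigma(e)}\ge\rho N/2$. Under $H_0$ each $\sigma\in P_n$ satisfies this with probability at most $e^{-cN}=o(1/n!)$.

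\section{Erd\H{o}s-R\'enyi Hypergraph}\label{sec:ER}

Let $p\in(0,1)$ and $s\in(0,1]$. Write $r=ps$ for the density of each hypergraph and $M=rN$ for its expected number of hyperedges. Since $1-\rho=(1-s)/(1-r)$, problem \eqref{hyp} reads as follows. The entries of $A_1$ are i.i.d.\ $\mathrm{Bern}(r)$. Given $A_1$ and an independent $\pi\sim\mathrm{Unif}(P_n)$, the entries of $A_2$ are independent, with
\begin{equation}\label{hypER}
H_0:\ A_{2,e}\sim\mathrm{Bern}(r);\qquad
H_1:\ A_{2,\pi(e)}\sim
\begin{cases}\mathrm{Bern}(s)&\text{if }A_{1,e}=1,\\ \mathrm{Bern}(r(1-\rho))&\text{if }A_{1,e}=0.\end{cases}
\end{equation}

\begin{Theorem}[Erd\H{o}s-R\'enyi hypergraph]\label{thm:ER}
Fix $m\ge3$ and $\epsilon>0$, and assume Conjecture \ref{conj}. Suppose that $r\le1/2$, $M\ge n$ and $\log\frac1p=o(\sqrt{\log n})$. Problem \eqref{hypER} is intractable whenever
\begin{equation}\label{condER}
\rho^2N\le n^{-\epsilon}\sqrt M.
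\end{equation}
\end{Theorem}

By \cite[Theorem 3.1]{YS22}, exhaustive search succeeds if $Ns^2p(\log\frac1p-1+p)\ge n\log n$. Since $\log\frac1p-1+p\ge(1-p)^2/2$ and $r\le 1/2$, this holds once $\rho^2N\ge8p^{-1}n\log n=n^{1+o(1)}$. So Theorem \ref{thm:ER} gives a polynomial gap when $M\ge n^{2+c}$, that is, when there are polynomially more hyperedges than a graph could have.

At constant density $r$, the problem is intractable for $\rho^2\le n^{-m/2-\epsilon}$, as in the Gaussian case. For fixed $p$, which is covered by the sharp threshold of \cite{YS22}, it is intractable from the statistical threshold $s^2\asymp n^{1-m}\log n$ up to $s^2=n^{-2m/3-\epsilon}$. For small $\epsilon$ this range is nonempty for every $m\ge4$.

One could run the Gaussian reduction and threshold all $N$ coordinates. For small $r$ this wastes most of the signal, since almost every coordinate becomes a zero. We instead generate Gaussian values only on a sparse random set $\cF$ of candidate hyperedges. Removing the other rows lowers the norm of $T(a)$ enough to allow a much larger correlation.

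\begin{proof}[Proof of Theorem \ref{thm:ER}]
Let
\[
\delta=\frac\epsilon3,\qquad \kappa=\frac{1-p}p,\qquad q=\lfloor M^{1/(2m)}\rfloor,\qquad k=\lfloor q/\log n\rfloor.
\]
As $n\le M\le n^m$, the admissibility conditions on $k$ and $q$ hold. We choose $K$ at the end. The definitions give
\begin{equation}\label{ident}
s=r(1+\kappa),\qquad r\kappa=(1-r)\rho,\qquad r\kappa\le\rho\le2r\kappa\le\kappa .
\end{equation}
By \eqref{condER}, $\rho\to0$. By \eqref{sizes}, $|O|\le C\sqrt M$ and $|\cE_J|\le CN(\log n)^m/\sqrt M$. Using $r\kappa\le\rho$, $r=M/N$ and \eqref{condER}, we get for all $O$ and $J$
\begin{equation}\label{budget}
\kappa^2r\le\kappa^2r|O|\le Cn^{-\epsilon},\qquad \kappa^2r^2|\cE_J|\le Cn^{-\epsilon}(\log n)^m.
\end{equation}

Let $\phi$ be the standard normal density and $\bar\Phi$ its upper tail. Put
\[
u=\max\{r,n^{-\delta}\},\qquad \theta=\frac ru\le\min\{1,rn^{\delta}\},\qquad t=\bar\Phi^{-1}(u).
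\]
For $y\in[-\rho,\kappa]$ we have $1+y\ge1/2$ and $u(1+y)\le\max\{s,n^{-\delta}/p\}\le3/4$, because $s\le r+\rho$. On this interval define the increasing function $f$ by
\begin{equation}\label{deff}
\bar\Phi(t-f(y))=u(1+y).
\end{equation}
Note that $f(0)=0$. Let
\[
h=f(\kappa)-f(-\rho),\qquad \bar a=rf(\kappa)+(1-r)f(-\rho).
\]

\begin{Lemma}\label{lem:shift}
We have $h\le C\kappa$, $|\bar a|\le Cr\kappa^2$ and $h\to0$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Write $z=t-f(y)$. Then $z\ge-1$, since $\bar\Phi(z)\le3/4$. Differentiating \eqref{deff} gives
\[
f'(y)=\frac{u}{\phi(z)}=\frac{\bar\Phi(z)}{(1+y)\phi(z)},\qquad f''(y)=-zf'(y)^2.
\]
For $z\ge-1$ the Mills ratio satisfies $\bar\Phi(z)/\phi(z)\le C/(1+|z|)$. So $f'$ and $f''$ are bounded by a constant, and $h\le C(\kappa+\rho)\le 2C\kappa$. Also $f(y)=f'(0)y+O(y^2)$. The linear terms in $\bar a$ cancel by \eqref{ident}, which leaves $|\bar a|=O(r\kappa^2+\rho^2)=O(r\kappa^2)$.

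If $r\ge n^{-\delta}$, then \eqref{budget} gives $h^2\le C\kappa^2\le Cn^{\delta-\epsilon}$. If $r<n^{-\delta}$, then $\bar\Phi(z)\le n^{-\delta}/p\le n^{-\delta/2}$, so $z\ge c\sqrt{\log n}$ on the whole interval. In that case
\[
h\le\frac C{\sqrt{\log n}}\int_{-\rho}^{\kappa}\frac{dy}{1+y}\le\frac{C\left(1+\log\frac1p\right)}{\sqrt{\log n}}.
\]
Both bounds tend to zero.
\end{proof}

Now sample $A$ with i.i.d.\ $\mathrm{Bern}(r)$ entries. Sample $\cF\subset\cE$ by including each $e$ independently with probability $\theta$. Take $A$, $\cF$ and $Y$ independent. Define
\[
a_e=h(A_e-r)+\bar a=\begin{cases}f(\kappa)&\text{if }A_e=1,\\ f(-\rho)&\text{if }A_e=0.\end{cases}
\]
Let $\eta=\max\{h,1/\log n\}$, so that $\eta\to0$.

\begin{Lemma}\label{lem:norm}
With probability $1-o(1)$, $\|T(a,\cF)\|^2\le\sqrt\eta$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
We first bound the rows. Since $f(-\rho)\le0\le f(\kappa)$, we have $a_e^2\le h^2\le\eta^2$. By Lemma \ref{lem:shift} and \eqref{budget},
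\[
\E\sum_{e\in O}a_e^2\le|O|(h^2r+\bar a^2)\le C\kappa^2r|O|\le Cn^{-\epsilon}.
\]
Lemma \ref{lem:chernoff} in dimension one gives
\[
\PP\Big(\sum_{e\in O}a_e^2\ge\eta\Big)\le\big(Cn^{-\epsilon}\log n\big)^{1/\eta}.
\]
This is smaller than any power of $n$, because $\eta\to0$. By a union bound over the orbits and Proposition \ref{prop:rot}(i), with probability $1-o(1)$
\begin{equation}\label{rows}
\text{every row of $T(a)$ has squared norm at most }\eta.
\end{equation}

Next we bound $\|T_J(a)\|$. Let $\xi_e=A_e-r$ and $M_O=\sum_{e\in O}A_e$. The real and imaginary parts of $\hat\xi_O(\chi)$ are sums of independent centered terms bounded by one, with total variance at most $r|O|$. By Lemma \ref{lem:bern} and a union bound, with probability $1-o(1)$ we have, for all $O$, $\chi$ and $J$,
\begin{equation}\label{bern}
|\hat\xi_O(\chi)|^2\le C(1+r|O|)\log^2n,\qquad \sum_{O\subset\cE_J}M_O\le2r|\cE_J|+C\log n.
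\end{equation}
On this event,
\begin{equation}\label{fourier}
|\hat\xi_O(\chi)|^2\le C(M_O+r|O|)\log^2n.
\end{equation}
Indeed, if $M_O+r|O|\ge1$ this follows from \eqref{bern}. Otherwise $M_O=0$ and $|\hat\xi_O(\chi)|\le r|O|<1$, and \eqref{fourier} is immediate.

We have $|\hat a_O(\chi)|\le h|\hat\xi_O(\chi)|+|\bar a||O|$. By Lemma \ref{lem:shift} and \eqref{budget}, $\bar a^2|O|^2\le C(\kappa^2r|O|)^2\le\kappa^2r|O|$. Summing over the orbits in Proposition \ref{prop:rot}(i), and using \eqref{bern} and \eqref{fourier}, we find
\[
\|T_J(a)\|^2\le C\kappa^2(1+r|\cE_J|)\log^3n.
\]
Since $\theta\le rn^\delta$ and $\epsilon=3\delta$, \eqref{budget} yields for all $J$
\begin{equation}\label{mean}
\theta\|T_J(a)\|^2\le Cn^\delta\big(\kappa^2r+\kappa^2r^2|\cE_J|\big)\log^3n\le n^{-\delta}.
\end{equation}

Finally, condition on an $A$ that satisfies \eqref{rows} and \eqref{mean}. Let $v_e^\top$ be the rows of $T_J(a)$. The $J$th block of $T(a,\cF)$ has Gram matrix
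\[
\sum_{e\in\cE_J}I[e\in\cF]\,v_ev_e^\top.
\]
The summands are independent and positive semidefinite, with norm at most $\eta$ and dimension at most $q^m$. The expectation of the sum has norm at most $n^{-\delta}$. By Lemma \ref{lem:chernoff}, the norm of the sum exceeds $\sqrt\eta$ with probability at most
\[
q^m\big(Cn^{-\delta}\sqrt{\log n}\big)^{1/\sqrt\eta}.
\]
This is again smaller than any power of $n$. A union bound over the at most $k^m$ sets $J$ proves the lemma.
\end{proof}

We return to the theorem. Take $K=\lceil\eta^{1/4}\sqrt{2R}\rceil$. Then $(k,q,K)$ is admissible and $\mu^2\ge\sqrt\eta$. If $\|T(a,\cF)\|\le\mu$, generate $W\in\RR^\cF$ by Proposition \ref{prop:rot}(ii) and put
\[
B_e=I[e\in\cF\text{ and }W_e>t].
\]
Otherwise put $B=0$.

Compare this with the ideal experiment in which, for every $(A,\cF)$, the vector $W$ has the Gaussian law stated in Proposition \ref{prop:rot}(ii). By Lemma \ref{lem:norm} the two laws of $(A,B)$ are $o(1)$-close, uniformly in $x$. In the ideal experiment the $B_e$ are independent given $A$. If $Y\sim\cN(0,\Id)$, each equals one with probability $\theta\bar\Phi(t)=r$, which is $H_0$. If $Y\sim\cN(\mu b_x,\Id)$, then \eqref{deff} and \eqref{ident} give
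\[
\PP\big(B_{\sigma_x(e)}=1\mid A\big)=\theta\bar\Phi(t-a_e)=
\begin{cases}r(1+\kappa)=s&\text{if }A_e=1,\\ r(1-\rho)&\text{if }A_e=0.\end{cases}
\]
This is $H_1$ in \eqref{hypER} with $\pi=\sigma_x$. Proposition \ref{prop:crit} finishes the proof.
\end{proof}

\section{Additional Lemmas}\label{sec:L}

The first lemma is Lindeberg's replacement argument. The added Gaussian noise makes it work in total variation.

\begin{Lemma}[Smoothed central limit theorem]\label{lem:clt}
Let $\xi_1,\dots,\xi_R$ be i.i.d.\ centered random vectors with covariance $\Sigma$, and let $G\sim\cN(0,\Id)$ be independent of them. The total variation distance between the law of $R^{-1/2}\sum_t\xi_t+G$ and $\cN(0,\Sigma+\Id)$ is at most $2\,\E\|\xi_1\|^3/\sqrt R$.
\end{Lemma}

\begin{proof}
Fix a Borel set $E$ and let $F(y)=\PP(y+G\in E)$. For a unit vector $v$, write $g=\langle G,v\rangle$. Differentiating the Gaussian density gives
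\[
|\partial_v^3F(y)|=\big|\E\,I[y+G\in E](g^3-3g)\big|\le\sqrt6.
\]
Replace the $\xi_t$ one at a time by independent $\zeta_t\sim\cN(0,\Sigma)$. The first two moments agree. By Taylor's theorem, each replacement changes the expectation of $F$ at the normalized sum by at most $6^{-1/2}R^{-3/2}(\E\|\xi_1\|^3+\E\|\zeta_1\|^3)$. Since $\E\|\zeta_1\|^4\le3(\operatorname{tr}\Sigma)^2=3(\E\|\xi_1\|^2)^2$, we have $\E\|\zeta_1\|^3\le3^{3/4}\E\|\xi_1\|^3$. Sum over $t$ and use $6^{-1/2}(1+3^{3/4})<2$.
\end{proof}

The next bound is a weakened form of \cite[Theorem 1.1]{Tro12}.

\begin{Lemma}[Matrix Chernoff bound]\label{lem:chernoff}
Let $Q_1,Q_2,\dots$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|Q_i\|\le L$ and $\|\sum_i\E Q_i\|\le\nu$. For $y\ge\nu$,
\[
\PP\Big(\Big\|\sum_iQ_i\Big\|\ge y\Big)\le d\left(\frac{\mathrm{e}\nu}{y}\right)^{y/L}.
\]
\end{Lemma}

The last one is classical; see \cite[Chapter 2]{BLM13}.

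\begin{Lemma}[Bernstein's inequality]\label{lem:bern}
Let $\xi_1,\xi_2,\dots$ be finitely many independent centered real variables with $|\xi_i|\le1$ and total variance at most $v$. For $y>0$,
\[
\PP\Big(\Big|\sum_i\xi_i\Big|\ge\sqrt{2vy}+y\Big)\le2\mathrm{e}^{-y}.
\]
\end{Lemma}

\begin{thebibliography}{99}

\bibitem{BCLSS19} B. Barak, C.-N. Chou, Z. Lei, T. Schramm and Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. \emph{NeurIPS}, 2019.

\bibitem{BR13} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BB20} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, PMLR 125:648--847, 2020. arXiv:2005.08099.

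\bibitem{CFI92} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.

\bibitem{DK26} D. De and D. Kunisky. Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803, 2026.

\bibitem{DDL23} J. Ding, H. Du and Z. Li. Low-degree hardness of detection for correlated Erd\H{o}s-R\'enyi graphs. arXiv:2311.15931, 2023.

\bibitem{DL22} J. Ding and Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677, 2022.

\bibitem{MW15} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics} 43, 2015.

\bibitem{MWXY24} C. Mao, Y. Wu, J. Xu and S. H. Yu. Testing network correlation efficiently via counting trees. \emph{Annals of Statistics} 52, 2024.

\bibitem{Mik20} D. Mikulincer. A CLT in Stein's distance for generalized Wishart moments and higher order tensors. arXiv preprint, 2020.

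\bibitem{OWWZ14} R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. \emph{SODA}, 2014.

\bibitem{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 2012.

\bibitem{WXY23} Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. \emph{Annals of Applied Probability} 33, 2023.

\bibitem{YS22} M. Yuan and Z. Shang. Statistical limits for testing correlation of hypergraphs. arXiv preprint, February 2022.

\end{thebibliography}

\end{document}
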